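# Compressive Covariance Learning with Adaptive Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

In compressive covariance estimation, each sample of a $d$-dimensional Gaussian $N(0,\Sigma)$ is seen through only $m<d$ linear measurements. The existing minimax theory treats random measurements and absolute error. It leaves open what can be gained by choosing the measurements, and how many samples it takes to learn the distribution itself. We answer both questions up to universal constants. For every $1\le m<d$, learning a Gaussian of condition number at most $\kappa$ to total variation error $\varepsilon$ takes
$$\Theta\left(\frac{d^4}{m^2\varepsilon^2}+\frac{d^2(d-m)}{m^2}\cdot\frac{\ln\kappa}{\ln\frac{ed}{d-m}}\right)$$
adaptively measured samples. For $m\le d/2$ and $d\ge16$, non-adaptive measurements need $\Theta(\kappa^2d^4/(m^2\varepsilon^2))$ samples. We also determine the optimal operator-norm rate at every individual covariance matrix, after a burn-in. The main tool is a matrix Hardy inequality, which bounds the information in a new measurement by the information that the learner already has.

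## 1 Introduction

Learning a Gaussian is a basic problem of statistical learning. With complete observations, $\Theta(d^2/\varepsilon^2)$ samples give total variation error $\varepsilon$, however badly conditioned the covariance is. In compressive estimation, only $m$ linear functionals of each sample are recorded. Azizyan, Krishnamurthy and Singh [1] showed that with uniformly random projections, the worst-case operator-norm error is $\|\Sigma\|\sqrt{d^3/(nm^2)}$ up to logarithmic factors.

However, the measurements are often under the learner's control, as with a steerable sensor array or a sequence of mixture experiments. The lower bound of [1] does not cover such designs. Moreover, a small absolute error says little about directions of low variance, which matter for whitening and for learning in total variation. Converting absolute error into relative error costs a factor $\kappa^2$ in the sample size. To our knowledge, it was not known whether adaptive measurements can beat the rate of [1], or whether they can remove the dependence on $\kappa$.

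We resolve these questions by starting from an idea in the work of Du, Wang, Fang and Huang [8] on mean-covariance bandits.

The idea is that the variance of an observation $w^\top x$ is a linear measurement of $\Sigma$. A design supported on pairs of coordinates therefore recovers $\Sigma$. We run such a design in coordinates that are learned along the way.

Our adaptive lower bound resembles another of their arguments, in which the risk $w^\top\Sigma w$ of the chosen action controls the estimation error, while the estimation error in turn controls that risk. Du et al. close this loop to bound the risk from above. We close a similar loop in the opposite direction. A measurement is very informative only if its variance is small, and a learner can choose a measurement of small variance only if it is already well informed.

Our contributions to this problem, which we call Compressive Covariance Learning (CCL), are as follows.

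- For fixed designs (CCL-FD) with $m\le d/2$ and $d\ge16$, we show that the factor $\kappa^2$ is unavoidable and determine the sample complexity.
- For adaptive designs (CCL-AD), we determine the sample complexity for all $1\le m<d$. Adaptivity replaces the factor $\kappa^2$ by an additive term in $\ln\kappa$. This term remains even when a single dimension is hidden.
- For operator-norm loss (CCL-OP), we find the optimal rate at every $\Sigma$. Adaptivity does not improve the worst-case rate of [1]. It attains the complete-observation rate exactly when $m\gtrsim(\operatorname{tr}\Sigma^{1/2})^2/\operatorname{tr}\Sigma$.

All algorithms run in polynomial time. Complete proofs are in the appendix.

## 2 Related Work

**(Compressive Covariance Estimation)** The closest work is [1]. Chen et al. [5] and Cai and Zhang [4] recover structured matrices from random rank-one measurements. Lounici [17] treats randomly missing coordinates, and Gonen et al. [13] study subspace learning from a few coordinates per example. For complete observations, Koltchinskii and Lounici [16] give the operator-norm error of the sample covariance at every $\Sigma$.

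**(Bandits with Covariance)** The case $m=1$ is the full-bandit feedback of [8], also studied as parameter noise by Ezer et al. [10]. Both papers minimize regret. Weltz et al. [19] estimate variances of the form $w^\top\Sigma w$ as a step in experimental design, assuming known upper and lower bounds on these variances.

**(Preconditioning and Information Inequalities)** Iterated whitening is due to Kamath et al. [15] in private estimation. Related adaptive schemes appear in quantum tomography [3, 6]. The first branch of Algorithm 2 is a variant of this idea.

Lower bounds based on Fisher information go back to van Trees; see [11], and [2, 12] for constrained measurements. The divergence identity in Lemma 5 is the one behind the Efron–Morris estimator [9], and the scalar case of that lemma is Hardy's inequality. We are not aware of an earlier use of it to control the growth of posterior Fisher information.

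## 3 Compressive Covariance Learning (CCL)

Let $x_1,x_2,\dots$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^d$, and let $1\le m<d$. At timestep $t$, the learner chooses a query $W_t\in\mathbb R^{m\times d}$ and observes $y_t=W_tx_t$. After $n$ timesteps it outputs a symmetric matrix $\hat\Sigma$.

The learner may be randomized. The design is *adaptive* if $W_t$ may depend on $y_1,\dots,y_{t-1}$. It is *fixed* if all queries are independent of the data.

For $\Sigma\succ0$, define the relative error
$$\Delta=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I .$$
Its eigenvalues are invariant under invertible linear changes of coordinates. We treat two criteria together, indexed by $\beta$:

- the spectral criterion $\|\Delta\|\le\varepsilon$, with $\beta=1$;
- the Frobenius criterion $\|\Delta\|_F\le\varepsilon$, with $\beta=d$.

The second is learning in total variation, since the distance between $N(0,\hat\Sigma)$ and $N(0,\Sigma)$ is within universal factors of $\min\{1,\|\Delta\|_F\}$ [7].

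A learner is *$(\varepsilon,\kappa)$-accurate* if it meets the criterion with probability at least $2/3$ whenever $\operatorname{cond}(\Sigma)\le\kappa$. Throughout, $\kappa\ge2$ and $0<\varepsilon\le1/2$.

**Notations.** We write $r=d-m$, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive universal constants that may change between lines. The constants $c_0,C_0,\kappa_0,\varepsilon_0$ are universal and fixed. Define
$$\Lambda_{d,m}=\frac{d^2r}{m^2\ln(ed/r)},\qquad 
\Psi_m(\Sigma)=\Big(\|\Sigma\|+\frac{\operatorname{tr}\Sigma}{m}\Big)\Big(\operatorname{tr}\Sigma+\frac{(\operatorname{tr}\Sigma^{1/2})^2}{m}\Big).$$

## 4 CCL with Fixed Designs (CCL-FD)

### 4.1 Algorithm for CCL-FD

Algorithm 1 is a block version of the pair design of [8]. It estimates $\Gamma=T\Sigma T^\top$ for a given matrix $T$. Put $h=\max\{1,\lfloor m/2\rfloor\}$ and $b=\lceil3d/h\rceil\le10d/m$.

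> **Algorithm 1** $\mathtt{Pairs}(T,N,\mu)$
>
> **Input:** a matrix $T$, a number of repetitions $N$, and multiplicities $\mu_i\in\{1,\dots,b\}$ with $\sum_{i\le d}\mu_i\le3d$. By default all $\mu_i=1$.
>
> 1. List $\mu_1$ copies of index $1$, then $\mu_2$ copies of index $2$, and so on. Deal the list cyclically into groups $\mathcal G_1,\dots,\mathcal G_b$.
> 2. Write $\tilde x=Tx$. For each ordered pair $(\mathcal G_a,\mathcal G_{a'})$ of nonempty groups, including $a=a'$, repeat $N$ times:
>    - If $m\ge2$, observe $\tilde x$ on $\mathcal G_a\cup\mathcal G_{a'}$. Record $\tilde x_i\tilde x_j$ for each $(i,j)\in\mathcal G_a\times\mathcal G_{a'}$.
>    - If $m=1$, the groups are $\{i\}$ and $\{j\}$. Observe $y_\pm=(\tilde x_i\pm\tilde x_j)/2$ on two samples, and record $y_+^2-y_-^2$ for $(i,j)$.
> 3. Average the records of each $(i,j)$, and return the symmetric part $\hat\Gamma$ of the resulting matrix.

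Each group consists of at most $h$ distinct indices, so the queries are feasible. Entry $(i,j)$ receives $\mu_i\mu_jN$ unbiased records, and at most $2b^2N$ samples are used.

**Theorem 1 (Upper Bound for CCL-FD).** *With $N=\lceil C_0^2\beta\kappa^2d/\varepsilon^2\rceil$, the fixed design $\mathtt{Pairs}(I,N)$ is $(\varepsilon,\kappa)$-accurate. It uses at most $C\beta\kappa^2d^3/(m^2\varepsilon^2)$ samples.*

### 4.2 Lower Bound for CCL-FD

**Theorem 2 (Lower Bound for CCL-FD).** *Let $d\ge16$, $m\le d/2$ and $\varepsilon\le\varepsilon_0$. Every $(\varepsilon,\kappa)$-accurate learner with a fixed design has $n\ge c\beta\kappa^2d^3/(m^2\varepsilon^2)$.*

**Remark 1.** The hard instance hides the unknown parameters in a random subspace of variance about $1/\kappa$. A query chosen in advance is unlikely to come close to this subspace. Its signal is then masked by the other directions.

## 5 CCL with Adaptive Designs (CCL-AD)

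### 5.1 Algorithm for CCL-AD

Algorithm 2 first finds coordinates in which the covariance is well conditioned, and then calls $\mathtt{Pairs}$.

When many dimensions are hidden, it whitens gradually. Each step has bounded distortion, so later steps repair an occasional failure.

When few dimensions are hidden, it regresses the last $r$ coordinates on the others. In each stage, it hides the $r$ directions along which the preceding stage has just measured the regression coefficients.

> **Algorithm 2** $\mathtt{Whiten}(\varepsilon,\kappa)$
>
> **If $r>c_0d$:** Set $T=I$ and repeat $\lceil3\ln\kappa\rceil$ times:
>
> 1. Let $\hat\Gamma_+$ be the positive part of $\mathtt{Pairs}(T,\lceil(44C_0)^2d\rceil)$.
> 2. Set $R=\hat\Gamma_+/\|\hat\Gamma_+\|$, with $0/0=0$, and $T\leftarrow(I+R)^{-1/2}T$.
>
> **If $r\le c_0d$:**
>
> 3. Observe $x_{1:m}$ on $Cd$ samples, with empirical second-moment matrix $\hat V_0$. Write $z=\hat V_0^{-1/2}x_{1:m}$ and $u=x_{m+1:d}$.
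> 4. Choose $H\in\mathbb R^{m\times r}$ with orthonormal columns, and set $K=0\in\mathbb R^{r\times r}$. The *current query* returns $o=(H_\perp^\top z,\ u-KH^\top z)\in\mathbb R^m$, where $[H\ H_\perp]$ is orthogonal.
> 5. Repeat $\lceil2\ln(2\kappa)/\ln(d/r)\rceil$ times:
>    - Ask the current query $r$ times. Collect the vectors $H_\perp H_\perp^\top z$ as columns of $Z^o$, and the vectors $u-KH^\top z$ as columns of $U^o$.
>    - Compute a thin QR factorization $Z^o=H'R$, and set $(H,K)\leftarrow(H',U^oR^{-1})$.
> 6. Ask the current query $Cd$ times, with empirical second-moment matrix $\hat V_1$. Define $T$ by $Tx=(\hat V_1^{-1/2}o,\ H^\top z)$.
>
> **Output** $T^{-1}\hat\Gamma T^{-\top}$, where $\hat\Gamma=\mathtt{Pairs}(T,\lceil C_0^2\beta\kappa_0^2d/\varepsilon^2\rceil)$.

**Theorem 3 (Upper Bound for CCL-AD).** *For all $1\le m<d$, Algorithm 2 is $(\varepsilon,\kappa)$-accurate, with success probability at least $0.95$. It uses at most*
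$$C\Big(\frac{\beta d^3}{m^2\varepsilon^2}+\Lambda_{d,m}\ln\kappa\Big)$$
*samples.*

### 5.2 Lower Bound for CCL-AD

A bound on the information in a single query cannot explain the second term, since a well-aligned query carries Fisher information of order $\kappa$. An argument that proceeds scale by scale also meets an obstacle: a learner may resolve a few directions very finely before studying the rest. We instead track the determinant of a posterior information matrix.

**Theorem 4 (Lower Bound for CCL-AD).** *For all $1\le m<d$ and $\varepsilon\le\varepsilon_0$, every $(\varepsilon,\kappa)$-accurate learner has*
$$n\ge c\Big(\frac{\beta d^3}{m^2\varepsilon^2}+\Lambda_{d,m}\ln\kappa\Big).$$

*Proof sketch.* Suppose $m\le d/2$. Let $x=(z,\Theta z+\sigma\xi)$, where $z,\xi$ are standard Gaussian, $\sigma^2=2/\kappa$, and $\Theta$ is a random matrix with about $d/4$ rows. Let $S_t$ be the gradient of the log-posterior of $\Theta$, and let $F_t$ be the posterior mean of $S_tS_t^\top$.

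In expectation, a query adds at most $2m\bar Q_t$ to $F_{t-1}$. Here $\bar Q_t$ has rank at most $m$ and measures the inverse variance of the query. The matrix Hardy inequality gives $\bar Q_t\preceq Cd^{-2}F_{t-1}$. So $\ln\det F_t$ grows by at most $Cm^2/d^2$ per step in expectation.

The same inequality, applied to the output, shows that an accurate learner must raise $\ln\det F_t$ by order $d\ln\kappa$. The range $m>d/2$ uses two variants of this potential. ∎

**Remark 2.** For $m\le d/2$, each doubling of $\kappa$ costs order $d^3/m^2$ samples. With one measurement per sample, learning in total variation takes $\Theta(d^4/\varepsilon^2+d^3\ln\kappa)$ samples. With $m=d-1$ it takes $\Theta(d^2/\varepsilon^2+\ln\kappa/\ln d)$. A guarantee that is uniform over all Gaussians therefore requires complete observations.

## 6 CCL with Operator-Norm Loss (CCL-OP)

### 6.1 Algorithm for CCL-OP

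We return to the loss $\|\hat\Sigma-\Sigma\|$ of [1] and allow $\Sigma$ to be singular. The algorithm finds an approximate eigenbasis and then samples high-variance directions more often.

> **Algorithm 3** $\mathtt{Allocate}(n)$
>
> 1. Set $\tau=\|\mathtt{Pairs}(I,\lceil4C_0^2d\rceil)\|/d^2$.
> 2. Simulate queries to $N(0,\Sigma+\tau I)$ by adding independent noise. Run $\mathtt{Whiten}(1/2,3d^2)$ on them with the spectral criterion. Write twice its output as $\tilde\Sigma=O\operatorname{diag}(\lambda_i)O^\top$, with $O$ orthogonal.
> 3. Set $T=\operatorname{diag}(\lambda_i^{-1/2})O^\top$ and
> $$\mu_i=\min\Big\{b,\Big\lceil \frac{d\lambda_i}{\operatorname{tr}\tilde\Sigma}+\frac{d\sqrt{\lambda_i}}{\operatorname{tr}\tilde\Sigma^{1/2}}\Big\rceil\Big\}.$$
> 4. Output $T^{-1}\,\mathtt{Pairs}(T,\lfloor n/(4b^2)\rfloor,\mu)\,T^{-\top}$, or $0$ if $\tilde\Sigma$ is not positive definite.

**Theorem 5 (Upper Bound for CCL-OP).** *Let $n\ge Cd^3m^{-2}\ln d$. For every nonzero $\Sigma\succeq0$, Algorithm 3 uses at most $n$ samples, and with probability at least $0.9$,*
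$$\|\hat\Sigma-\Sigma\|\le C\sqrt{\Psi_m(\Sigma)/n}.$$

### 6.2 Lower Bound for CCL-OP

The rate cannot be improved at any covariance, even by a learner that knows it within a factor of two.

**Theorem 6 (Lower Bound for CCL-OP).** *Let $\Sigma_0\succeq0$ and $n\ge d^3/m^2$. Suppose an adaptive learner achieves $\|\hat\Sigma-\Sigma\|\le\delta$ with probability at least $2/3$ whenever $\Sigma_0/2\preceq\Sigma\preceq2\Sigma_0$. Then $\delta\ge c\sqrt{\Psi_m(\Sigma_0)/n}$.*

**Remark 3.** Since $\Psi_m(I)\asymp d^3/m^2$, the worst-case rate of [1] holds for all adaptive designs.

With complete observations, the rate is $\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/n}$ [16]. Put $m^*=(\operatorname{tr}\Sigma^{1/2})^2/\operatorname{tr}\Sigma$, which is at least $\operatorname{tr}\Sigma/\|\Sigma\|$. Then
$$1+\frac{m^*}{m}\le\frac{\Psi_m(\Sigma)}{\|\Sigma\|\operatorname{tr}\Sigma}\le\Big(1+\frac{m^*}{m}\Big)^2 .$$
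After the burn-in, compression thus costs only a constant factor exactly when $m\gtrsim m^*$.

## 7 Conclusion and Future Work

We have determined the sample complexity of learning a Gaussian from adaptively chosen projections, and the optimal operator-norm rate at each covariance. Two regimes remain open: fixed designs with $m$ close to $d$, and operator-norm estimation below the burn-in of Theorem 5. It would also be interesting to find the exact trade-off between samples and rounds of adaptivity.

# Appendix

## A Technical Lemmas

We use the following standard facts; see [14, 18] for the first three.

- **(F1)** Independent centered variables with sub-exponential norms at most $K_i$ satisfy $|\sum_iX_i|\le C\big(\sqrt{t\sum_iK_i^2}+t\max_iK_i\big)$ with probability at least $1-2e^{-t}$. A centered product of two mean-zero Gaussians with standard deviations $a,a'$ has sub-exponential norm at most $Caa'$.
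- **(F2)** An $N\times k$ standard Gaussian matrix $G$ satisfies $\Pr[\|G\|>\sqrt N+\sqrt k+t]\le e^{-t^2/2}$. If $N\ge6k$, its pseudoinverse satisfies $\mathbb E\|G^+\|^2\le C/N$.
- **(F3)** The empirical second-moment matrix of $Cd$ samples from $N(0,V)$, in dimension at most $d$, lies between $V/2$ and $2V$ with probability at least $0.99$.
- **(F4)** (Hotelling) Let $G\in\mathbb R^{m\times N}$ and $g\in\mathbb R^m$ be independent standard Gaussian, with $N\ge m$. Then $g^\top(GG^\top)^{-1}g$ is distributed as a ratio $\chi^2_m/\chi^2_{N-m+1}$ of independent variables.

**Lemma 1 (Concentration of the Pair Design).** *Let $N\ge d$ and $Z_{ij}=\sqrt{\mu_i\mu_j}\,(\hat\Gamma-\Gamma)_{ij}$. There is a universal $C_0\ge1$ such that, with probability at least $0.99$, for all $k\le d$ the leading $k\times k$ block of $Z$ has norm at most $C_0\|\Gamma\|\sqrt{k/N}$.*

*Proof.* Fix a unit vector $u$ and put $u^{(a)}_i=u_i\mathbf 1\{i\in\mathcal G_a\}/\sqrt{\mu_i}$. Then $\sum_a\|u^{(a)}\|^2=1$.

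The quantity $Nu^\top Zu$ is a sum of independent centered terms, $N$ for each pair $(a,a')$. For $m\ge2$, such a term is the centered version of $\langle u^{(a)},\tilde x\rangle\langle u^{(a')},\tilde x\rangle$. For $m=1$, it is the centered version of $u_i^{(a)}u_j^{(a')}(y_+^2-y_-^2)$. In both cases its sub-exponential norm is at most $C\|\Gamma\|\|u^{(a)}\|\|u^{(a')}\|$. By (F1), with probability at least $1-2e^{-t}$,
$$|u^\top Zu|\le C\|\Gamma\|\big(\sqrt{t/N}+t/N\big).$$

Apply this with $t=10k$ on a $1/4$-net of the unit sphere of $\mathbb R^k$ with at most $9^k$ points. The norm of the block is at most twice the maximum over the net. The total failure probability is at most $\sum_{k\ge1}2\cdot9^ke^{-10k}<0.01$. ∎

**The hard family.** Let $s+p\le d$, $\sigma\in(0,1]$ and $\Theta\in\mathbb R^{s\times p}$. For independent standard Gaussian $z\in\mathbb R^p$ and $\xi\in\mathbb R^s$, set
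$$\Sigma_\Theta=\operatorname{Cov}(z,\Theta z+\sigma\xi)=LL^\top,\qquad L=\begin{pmatrix}I&0\\ \Theta&I\end{pmatrix}\begin{pmatrix}I&0\\0&\sigma I\end{pmatrix}.$$
The first factor of $L$ and its inverse have norm at most $1+\|\Theta\|$. Hence
$$\sigma^2(1+\|\Theta\|)^{-2}I\preceq\Sigma_\Theta\preceq(1+\|\Theta\|)^2I.\tag{1}$$

Under the prior, the entries of $\Theta$ are independent $N(0,1/(576d))$. By (F2), the event $\mathcal B=\{\|\Theta\|\le1/6\}$ has probability at least $0.99$. On $\mathcal B$ we have $\operatorname{cond}(\Sigma_\Theta)\le2/\sigma^2$.

In each lower bound, the instance lies in the required class on $\mathcal B$. So, with probability at least $1/2$, $\mathcal B$ holds and the learner succeeds.

**Lemma 2 (Reduction to Regression).** *Let $\Delta$ be the relative error of $\hat\Sigma$ with respect to $\Sigma_\Theta$, and suppose $\|\Delta\|\le1/2$. Then $\hat\Theta=\hat\Sigma_{21}\hat\Sigma_{11}^{-1}$ satisfies $\|\hat\Theta-\Theta\|\le2\sigma\|\Delta\|$ and $\|\hat\Theta-\Theta\|_F\le2\sigma\|\Delta\|_F$.*

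*Proof.* Write $\hat\Sigma=L(I+\Delta')L^\top$, where $\Delta'$ is orthogonally similar to $\Delta$. Then $\hat\Sigma_{11}=I+\Delta'_{11}$ and $\hat\Sigma_{21}=\Theta\hat\Sigma_{11}+\sigma\Delta'_{21}$. Hence $\hat\Theta-\Theta=\sigma\Delta'_{21}(I+\Delta'_{11})^{-1}$. ∎

**The posterior score.** We may assume that every query has orthonormal rows, since enlarging its row space only helps the learner. Let $\mathcal H_t$ be the history after $t$ steps, including the learner's random seed. In all our constructions, given $(\Theta,\mathcal H_{t-1})$,
$$y_t\sim N(0,V_t),\qquad V_t=M_tM_t^\top+D_t\succ0,\qquad M_t=A_t+B_t\Theta,$$
where $A_t$, $B_t$ and $D_t\succeq0$ are $\mathcal H_{t-1}$-measurable. Define
$$Q_t=B_t^\top V_t^{-1}B_t,\qquad P_t=M_t^\top V_t^{-1}M_t.$$
We always have $P_t\preceq I$ and $\operatorname{tr}P_t\le m$. A direct query $W_t=[A_t\ B_t]$ to $\Sigma_\Theta$ has $D_t=\sigma^2B_tB_t^\top$. In that case also $\sigma^2Q_t\preceq I$ and $\sigma^2\operatorname{tr}Q_t\le m$.

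Let $S_t$ be the gradient of the log-posterior, evaluated at the true $\Theta$. Then
$$S_t=-576d\,\Theta+G_1+\dots+G_t,$$
where $G_t$ is the gradient of the log-likelihood of $y_t$.

For a fixed history, the posterior density is the Gaussian prior times a positive smooth function. By (1), this function and its logarithmic gradient grow at most polynomially in $\Theta$. Integration by parts therefore gives
$$\mathbb E[\phi(\Theta)\,S_{t,ij}\mid\mathcal H_t]=-\mathbb E[\partial_{ij}\phi(\Theta)\mid\mathcal H_t]\tag{2}$$
for every locally Lipschitz $\phi$ such that $\phi$ and $\nabla\phi$ grow at most polynomially.

**Lemma 3 (Information in One Query).** *Given $(\Theta,\mathcal H_{t-1})$, the matrix $G_t$ has mean zero and satisfies*
$$\mathbb E\,G_{t,ij}^2\le2Q_{t,ii}P_{t,jj},\qquad \mathbb E\,G_tG_t^\top\preceq2mQ_t.$$
*Consequently, $\mathbb E S_{n,ij}^2\le576d+2\sum_{t\le n}\mathbb E[Q_{t,ii}P_{t,jj}]$.*

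*Proof.* Drop the index $t$ and put $\zeta=V^{-1/2}y\sim N(0,I)$. Differentiating the Gaussian log-density gives
$$G=B^\top V^{-1/2}(\zeta\zeta^\top-I)V^{-1/2}M.$$
For fixed vectors $a,a'$, the variable $a^\top(\zeta\zeta^\top-I)a'$ is centered with variance $\|a\|^2\|a'\|^2+\langle a,a'\rangle^2$. Hence $\mathbb E(u^\top Ge_j)^2\le2(u^\top Qu)P_{jj}$ for every $u$. Taking $u=e_i$ gives the first bound, and summing over $j$ gives the second. The last claim follows from the orthogonality of martingale increments. ∎

**Lemma 4 (Information Needed for Estimation).**

*(a) For an $\mathcal H_t$-measurable direction $v$ with $\|v\|_F=1$, an $\mathcal H_t$-measurable number $a$, and $u>0$,*
$$\Pr[|\langle v,\Theta\rangle-a|\le u\mid\mathcal H_t]\le u\,\mathbb E[|\langle v,S_t\rangle|\mid\mathcal H_t].$$

*(b) Let $f_{ij}\ge\mathbb ES_{n,ij}^2$ and $\omega_{ij}\ge0$ be constants. If an estimator satisfies $\sum\omega_{ij}(\hat\Theta-\Theta)_{ij}^2\le\delta^2$ with probability at least $1/2$, then $\delta^2\ge\frac1{128}\sum\omega_{ij}/f_{ij}$.*

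*(c) Let $sp\ge d^2/200$ and $\varepsilon\le\varepsilon_0$. If $\|\hat\Theta-\Theta\|_F\le2\varepsilon\sqrt{d/\beta}$ with probability at least $1/2$, then*
$$\sum_{t\le n}\mathbb E[\operatorname{tr}Q_t\operatorname{tr}P_t]\ge c\beta d^3/\varepsilon^2 .$$

*Proof.* (a) Apply (2) in direction $v$ to the function $\langle v,\Theta\rangle-a$ clipped to $[-u,u]$.

(b) Put $u_{ij}=1/(8\sqrt{f_{ij}})$, and give the pair $(i,j)$ the weight $\omega_{ij}u_{ij}^2$. By (a), the event $|(\hat\Theta-\Theta)_{ij}|\le u_{ij}$ has probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ the pairs where it occurs carry at most half the total weight. The weighted error is then at least $\frac12\sum\omega_{ij}u_{ij}^2$. Since $3/4+1/2>1$, this quantity is at most $\delta^2$.

(c) Let $J$ be the sum to be bounded. Lemma 3, part (b) with $\omega_{ij}=1$, and Cauchy–Schwarz give
$$\frac{4\varepsilon^2d}{\beta}\ge\frac{(sp)^2}{128(576d\,sp+2J)},\qquad\text{so}\qquad 2J\ge sp\Big(\frac{\beta sp}{512\varepsilon^2d}-576d\Big).$$
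For $\varepsilon_0$ small enough, the first term in the bracket is at least twice the second. ∎

**Lemma 5 (Matrix Hardy Inequality).** *Fix a history $\mathcal H_t$. Let $H\in\mathbb R^{p\times k}$ have orthonormal columns. Let $A\in\mathbb R^{l\times k}$ and $B\in\mathbb R^{l\times s}$ be such that $[A\ B]$ has rank $l\le k-2$. Put*
$$M=A+B\Theta H,\qquad V=MM^\top+\sigma^2BB^\top,\qquad Q=B^\top V^{-1}B.$$
*Then*
$$(k-l-1)^2\,\mathbb E[Q\mid\mathcal H_t]\preceq\mathbb E[S_tHH^\top S_t^\top\mid\mathcal H_t].$$

*Proof.* After a rotation, $\Theta'=\Theta H$ and $S'=S_tH$ are the first $k$ columns of $\Theta$ and $S_t$. Set $Y=B^\top V^{-1}M$ and $P=M^\top V^{-1}M$. Then $YY^\top\preceq Q$ and $\operatorname{tr}P\le l$. Since $V=[A\ B]\Sigma_{\Theta'}[A\ B]^\top$, the field $Y$ and its derivatives grow at most polynomially, by (1).

Differentiating gives
$$dY=Q\,d\Theta'\,(I-P)-Y\,d\Theta'^\top\,Y .$$
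Therefore the matrix $\mathcal D$ with entries $\mathcal D_{ii'}=\sum_{j\le k}\partial Y_{ij}/\partial\Theta'_{i'j}$ is symmetric and satisfies
$$\mathcal D=(k-\operatorname{tr}P)Q-YY^\top\succeq gQ,\qquad g=k-l-1 .$$
With all expectations conditional on $\mathcal H_t$, identity (2) gives $\mathbb E[YS'^\top]=-\mathbb E\mathcal D$. Hence
$$0\preceq\mathbb E(S'+gY)(S'+gY)^\top=\mathbb ES'S'^\top-2g\,\mathbb E\mathcal D+g^2\,\mathbb EYY^\top\preceq\mathbb ES'S'^\top-g^2\,\mathbb EQ.\qquad∎$$

## B Proof for CCL-FD

### B.1 Proof of Theorem 1

By Lemma 1, with probability at least $0.99$,
$$\|\Delta\|\le\frac{\|\hat\Sigma-\Sigma\|}{\lambda_{\min}(\Sigma)}\le C_0\kappa\sqrt{d/N}\le\frac{\varepsilon}{\sqrt\beta}.$$
Since $\|\Delta\|_F\le\sqrt d\|\Delta\|$, this gives both criteria. The sample size is at most $2b^2N$. ∎

### B.2 Proof of Theorem 2

Put $d'=\lfloor d/4\rfloor\ge d/5$, $s=\lfloor d'/2\rfloor$, $p=d'-s$, $\sigma=1$ and $\gamma=2/\kappa$. Then $sp\ge d^2/200$. Draw a Haar orthogonal matrix $O$ independently of everything else, include it in $\mathcal H_0$, and set
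$$\Sigma=O\operatorname{diag}(I_{d-d'},\ \gamma\Sigma_\Theta)\,O^\top .$$
By (1), $\operatorname{cond}(\Sigma)\le\kappa$ on $\mathcal B$.

The lower right block of $\gamma^{-1}O^\top\hat\Sigma O$ estimates $\Sigma_\Theta$. Its relative error is a principal submatrix of $O^\top\Delta O$. Under either criterion, success implies $\|\Delta\|\le1/2$ and $\|\Delta\|_F\le\varepsilon\sqrt{d/\beta}$. So Lemma 2 provides an estimator to which Lemma 4(c) applies.

Write $W_tO=[W^0\ W^1]$, where $W^1$ has $d'$ columns. Then $[A_t\ B_t]=\sqrt\gamma\,W^1$ and $V_t\succeq W^0W^{0\top}$. With $R_t=\operatorname{tr}\big(W^{1\top}(W^0W^{0\top})^{-1}W^1\big)$, we get
$$\operatorname{tr}Q_t\le\gamma R_t,\qquad\operatorname{tr}P_t\le\gamma(1+\|\Theta\|^2)R_t .$$

The variable $R_t$ depends only on the row space of $W_tO$. Because the design is fixed, this space is uniformly distributed and independent of $\Theta$. We may therefore compute the law of $R_t$ with $[W^0\ W^1]$ standard Gaussian.

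Put $k=d-d'-m+1\ge d/4+1$, so that $k-4\ge d/16$. By (F4) and Minkowski's inequality,
$$\mathbb ER_t^2\le d'^2\frac{m(m+2)}{(k-2)(k-4)}\le Cm^2 .$$
Since $\mathbb E\|\Theta\|^2\le C$, Lemma 4(c) yields $Cn\gamma^2m^2\ge c\beta d^3/\varepsilon^2$. ∎

## C Proof for CCL-AD

### C.1 Proof of Theorem 3

We show that both branches achieve $\operatorname{cond}(T\Sigma T^\top)\le\kappa_0$ with probability at least $0.97$, using at most $C(d^3/m^2+\Lambda_{d,m}\ln\kappa)$ samples. The argument of Section B.1, applied in the coordinates $Tx$, then finishes the proof.

**Case (i): $r>c_0d$.** Consider one iteration. Let $\Gamma=T\Sigma T^\top$ have condition number $\kappa'$, and put $\bar\Gamma=\Gamma/\|\Gamma\|$. Since $0\preceq R\preceq I$, the new condition number $\kappa''$ is always at most $2\kappa'$.

By Lemma 1, $\|\hat\Gamma-\Gamma\|\le\|\Gamma\|/44$ with conditional probability at least $0.99$. On this event $\|\hat\Gamma_+-\Gamma\|\le\|\Gamma\|/22$ and $\|R-\bar\Gamma\|\le1/11$. Thus
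$$\tfrac{10}{11}(I+\bar\Gamma)\preceq I+R\preceq\tfrac{12}{11}(I+\bar\Gamma).$$
The ratio $v^\top\bar\Gamma v/v^\top(I+\bar\Gamma)v$ ranges over $[1/(\kappa'+1),1/2]$. Hence $\kappa''\le0.6(\kappa'+1)$ on this event, and
$$\mathbb E[\kappa''\mid\text{past}]\le0.62\kappa'+0.6 .$$

After $J=\lceil3\ln\kappa\rceil$ iterations, the expected condition number is at most $0.62^J\kappa+2\le3$. So it is at most $300$ with probability at least $0.99$. The cost is at most $Cd^3m^{-2}\ln\kappa$, and $d^3/m^2\le C\Lambda_{d,m}$ in this case.

**Case (ii): $r\le c_0d$.** We take $c_0\le1/16$. By (F3), with probability at least $0.99$ Step 3 gives $I/2\preceq\operatorname{Cov}(z)\preceq2I$. Condition on such an outcome.

Write $u=\Theta z+\Xi^{1/2}\xi$, with $\xi$ standard Gaussian and independent of $z$. The Schur complement $\Xi$ satisfies $\Xi\succeq\lambda_{\min}(\Sigma)I$, and $\Theta\Theta^\top\preceq2\operatorname{Cov}(u)\preceq2\|\Sigma\|I$. So the error
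$$E=\Xi^{-1/2}(\Theta H-K)$$
initially has norm at most $\sqrt{2\kappa}$.

In one iteration of Step 5, let $Z$ and $G$ collect the $r$ values of $z$ and $\xi$. Then
$$U^o=\Theta Z^o+\Xi^{1/2}(EH^\top Z+G),$$
so the new error is $E'=-(EH^\top Z+G)R^{-1}$.

The matrix $R$ has the singular values of $H_\perp^\top Z$. This is an $(m-r)\times r$ matrix with independent Gaussian columns of covariance at least $I/2$, and $m-r\ge\max\{6r,d/2\}$. By (F2), conditionally on the past,
$$\mathbb E\|R^{-1}\|^2\le C/d,\qquad\mathbb E\|H^\top Z\|^2\le Cr,\qquad\mathbb E\|G\|^2\le Cr .$$
For $c_0$ small enough, Cauchy–Schwarz gives
$$\mathbb E[\|E'\|\mid\text{past}]\le C\sqrt{r/d}\,(\|E\|+1)\le(r/d)^{1/4}(\|E\|+1).$$
As $(r/d)^{1/4}\le1/2$, the final error has $\mathbb E\|E\|\le2$. Hence $\|E\|\le200$ with probability at least $0.99$.

On this event, consider $o'=(H_\perp^\top z,\ EH^\top z+\xi)$, which is an invertible linear image of $o$. The map $(z,\xi)\mapsto(o',H^\top z)$ and its inverse have norm at most $201$. So $\operatorname{Cov}(o',H^\top z)$, and hence $\operatorname{Cov}(o')$, has spectrum in $[c,C]$.

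By (F3), with probability at least $0.99$ the vector $\hat V_1^{-1/2}o=T'o'$ has covariance between $I/2$ and $2I$. The singular values of $T'$ then lie in $[c,C]$. Thus $Tx=(T'o',H^\top z)$ has a covariance with universally bounded condition number.

The cost is at most $C(d+r\ln\kappa/\ln(d/r))$, as required. ∎

### C.2 Proof of Theorem 4

**Step (i): the accuracy term.** Take $s=\lfloor d/2\rfloor$, $p=d-s$ and $\sigma=1$. Lemmas 2 and 4(c) apply, and $\operatorname{tr}Q_t\operatorname{tr}P_t\le m^2$. Hence
$$n\ge c\,\frac{\beta d^3}{m^2\varepsilon^2}\ge c\,\frac{d^3}{m^2}.\tag{3}$$
It now suffices to prove
$$n\ge c\Lambda_{d,m}\ln\kappa-Cd^3/m^2.\tag{4}$$

**Step (ii): a consequence of accuracy.** From now on $s+p=d$ and $\sigma^2=2/\kappa$. Take $\hat\Theta$ from Lemma 2, replacing it by $0$ if it is undefined or has norm above $2$. Put
$$X=\|\hat\Theta-\Theta\|^2+\sigma^2 .$$
If $\mathcal B$ holds and the learner succeeds, no replacement occurs and $X\le2\sigma^2$. In all cases $X\le(2+\|\Theta\|)^2+1$. Therefore
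$$-\mathbb E\ln X\ge\tfrac12\ln\kappa-C.\tag{5}$$
The potentials below have integrable positive parts because $\mathbb E\|S_t\|_F^2<\infty$. Their expectations are thus well defined.

**Step (iii): $m\le d/2$ and $d\ge8$.** Take $s=\lfloor d/4\rfloor\ge d/8$. Both $p-m-1$ and $p-s-1$ are at least $d/8$. Define the $s\times s$ matrices
$$F_t=\mathbb E[S_tS_t^\top\mid\mathcal H_t],\qquad\bar Q_t=\mathbb E[Q_t\mid\mathcal H_{t-1}].$$
We have $F_0=576dp\,I$. Also $F_t\succ0$, since a probability density cannot be constant along a direction.

Lemma 3 gives $\mathbb E[F_t\mid\mathcal H_{t-1}]\preceq F_{t-1}+2m\bar Q_t$. Lemma 5 with $H=I$ gives $\bar Q_t\preceq64d^{-2}F_{t-1}$. Moreover, $\bar Q_t=B_t^\top\mathbb E[V_t^{-1}\mid\mathcal H_{t-1}]B_t$ has rank at most $m$. By concavity of $\ln\det$,
$$\mathbb E[\ln\det F_t\mid\mathcal H_{t-1}]\le\ln\det F_{t-1}+m\ln\Big(1+\frac{128m}{d^2}\Big).$$
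Summing over $t$,
$$\mathbb E\ln\det F_n\le s\ln(576d^2)+128nm^2/d^2 .$$

Now apply Lemma 5 at time $n$, with $H=I$, $A=-\hat\Theta$ and $B=I_s$. Here $Q\succeq X^{-1}I$, so $F_n\succeq(d/8)^2\,\mathbb E[X^{-1}\mid\mathcal H_n]\,I$. Jensen's inequality and (5) give
$$\mathbb E\ln\det F_n\ge s\big(2\ln(d/8)+\tfrac12\ln\kappa-C\big).$$
Comparing the two bounds,
$$n\ge c\frac{d^3}{m^2}\ln\kappa-C\frac{d^3}{m^2}.\tag{6}$$

**Step (iv): $r\ge3$.** Take $s=1$ and $p=d-1$. View $\theta=\Theta^\top$ and the scores as column vectors.

A query that does not involve the last coordinate can be simulated by the learner, so we may assume there are none. The row space of a query is then spanned by an $(m-1)$-dimensional subspace $\mathcal U\subset\mathbb R^p$ and a vector $(a,1)$ with $a\perp\mathcal U$. Let $\Pi$ be the projection onto $\mathcal U^\perp$, which has rank $r$. The observation is equivalent to $z^o=(I-\Pi)z$ together with a scalar $y$, where
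$$y\mid z^o\sim N(\theta^\top z^o,\rho^2),\qquad\rho^2=\|\Pi\theta+a\|^2+\sigma^2 .$$
With the standard normal variable $\zeta=(y-\theta^\top z^o)/\rho$, the score increment is
$$G_t=\frac{\zeta z^o}{\rho}+(\zeta^2-1)\frac{\Pi\theta+a}{\rho^2}.\tag{7}$$

Let $F_t=\mathbb E[S_tS_t^\top\mid\mathcal H_t]\succ0$, which is now $p\times p$. Put $k=r/8$ and
$$\Phi_t=\min_{\tau>0}\big\{\ln\det(I+F_t/\tau)+k\ln\tau\big\}.$$
The minimizer $\tau_t$ solves $\sum_i\lambda_i(F_t)/(\lambda_i(F_t)+\tau_t)=k$. Hence fewer than $r/4$ eigenvalues of $F_t$ exceed $\tau_t$.

The range of any rank-$r$ projection $\Pi$ therefore contains a subspace of dimension $r'>3r/4$ orthogonal to the corresponding eigenvectors. Note that $r'\ge3$. Let $H$ be an orthonormal basis of this subspace, and apply Lemma 5 with $l=1$, $B=1$ and $A=a^\top H$. For every $\mathcal H_t$-measurable $\Pi$ and $a$ in its range, we obtain
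$$\mathbb E\big[(\|\Pi\theta+a\|^2+\sigma^2)^{-1}\mid\mathcal H_t\big]\le\frac{r'\tau_t}{(r'-2)^2}\le\frac{12\tau_t}{r}.\tag{8}$$

Given $\mathcal H_{t-1}$, the vector $z^o$ is independent of $\theta$. Put $q=\mathbb E[\rho^{-2}\mid\mathcal H_{t-1}]$, so that $q\le12\tau_{t-1}/r$. By (7),
$$\mathbb E[F_t\mid\mathcal H_{t-1},z^o]=F_{t-1}+q\,z^oz^{o\top}+D,\qquad D\succeq0,\quad\operatorname{tr}D\le2q .$$

Bound $\Phi_t$ by choosing $\tau=\tau_{t-1}$. Use concavity, and the inequality $\det(I+Y+Y')\le\det(I+Y)\det(I+Y')$ for $Y,Y'\succeq0$. This gives
$$\mathbb E[\Phi_t\mid\mathcal H_{t-1},z^o]\le\Phi_{t-1}+\ln\Big(1+\frac{12\|z^o\|^2}{r}\Big)+\frac{24}{r}.$$
Since $\mathbb E\|z^o\|^2\le d$, we get $\mathbb E\Phi_n\le\Phi_0+Cn\ln(ed/r)$. Choosing $\tau=576d^2/k$ gives $\Phi_0\le k+k\ln(576d^2/k)$.

On the other hand, $\Phi_n\ge k\ln\tau_n$. Inequality (8) with any fixed $\Pi$ and $a=-\Pi\hat\theta$ gives $\tau_n\ge\frac r{12}\mathbb E[X^{-1}\mid\mathcal H_n]$. Combining these bounds with Jensen's inequality and (5),
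$$n\ge c\,\frac{r\ln\kappa}{\ln(ed/r)}-Cr.\tag{9}$$

**Step (v): any $r\ge1$.** Lemma 5 is unavailable for $r\le2$, so we use first moments. Keep the model of Step (iv). At each timestep, add to the history the variable $\ell=\ln\rho+\nu$, where $\nu$ is a fresh standard normal variable. Since $\rho\ge\sigma$, identity (2) and Lemma 4(a) remain valid, and (5) is unaffected.

In (7), the factor $\zeta^2-1$ becomes $\zeta^2-1+\nu$. Since $1/\rho=e^{\nu-\ell}$,
$$\|G_t\|\le e^{-\ell}\eta,\qquad\eta=e^\nu\big(|\zeta|\|z^o\|+|\zeta^2-1+\nu|\big),\qquad\mathbb E[\eta\mid\mathcal H_{t-1}]\le C\sqrt d .$$
Let $f_t=\mathbb E[\|S_t\|\mid\mathcal H_t]>0$. As $\ell$ is $\mathcal H_t$-measurable,
$$f_t\le\max\{f_{t-1},e^{-\ell}\}\cdot\mathbb E\big[\|S_{t-1}\|/f_{t-1}+\eta\mid\mathcal H_t\big].$$

Lemma 4(a), in any direction in the range of $\Pi$, gives $\Pr[\rho\le u\mid\mathcal H_{t-1}]\le uf_{t-1}$. Integrating this bound yields $\mathbb E[(-\ln(\rho f_{t-1}))_+\mid\mathcal H_{t-1}]\le1$. Taking logarithms above and using Jensen's inequality,
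$$\mathbb E[\ln f_t\mid\mathcal H_{t-1}]\le\ln f_{t-1}+1+\mathbb E|\nu|+\ln(1+C\sqrt d).$$

We have $f_0\le24d$. Lemma 4(a) also gives $\Pr[\sqrt X\le u\mid\mathcal H_n]\le uf_n$, and hence $\mathbb E\ln f_n\ge-\frac12\mathbb E\ln X-1$. With (5),
$$n\ge c\,\frac{\ln\kappa}{\ln(ed)}-C.\tag{10}$$

**Step (vi): conclusion.** There are three cases.

- If $m\le d/2$ and $d\ge8$, then $\Lambda_{d,m}\le d^3/m^2$, and (6) gives (4).
- If $m>d/2$ and $r\ge3$, then $\Lambda_{d,m}\le4r/\ln(ed/r)$, and (9) gives (4).
- Otherwise $d<8$, or $m>d/2$ and $r\le2$. Then $\Lambda_{d,m}\le C/\ln(ed)$, and (10) gives (4).

Together, (3) and (4) prove the theorem. ∎

## D Proof for CCL-OP

### D.1 Proof of Theorem 5

By Lemma 1, $d^2\tau/\|\Sigma\|\in[1/2,3/2]$ with probability at least $0.99$. In that case $\operatorname{cond}(\Sigma+\tau I)\le3d^2$. By Theorem 3, with conditional probability at least $0.95$,
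$$\Sigma+\tau I\preceq\tilde\Sigma\preceq3(\Sigma+\tau I).$$
The assumption on $n$ ensures that these two steps use at most $n/2$ samples, and that $N=\lfloor n/(4b^2)\rfloor\ge d$.

Since $d\sqrt\tau\le C\|\Sigma\|^{1/2}$, we have $\Psi_m(\tilde\Sigma)\le C\Psi_m(\Sigma)$. Also $\|T\Sigma T^\top\|\le1$ and $\sum_i\mu_i\le3d$.

Put $a_i=\lambda_i/\mu_i$, and relabel the coordinates so that $a_1\ge\dots\ge a_d$. Lemma 1 holds for any ordering fixed before the final call. The definition of $\mu_i$ and the bound $b\le10d/m$ give
$$ba_1\le\|\tilde\Sigma\|+\frac{10\operatorname{tr}\tilde\Sigma}{m},\qquad b\sum_ia_i\le\operatorname{tr}\tilde\Sigma+\frac{10(\operatorname{tr}\tilde\Sigma^{1/2})^2}{m}.\tag{11}$$

With $Z$ as in Lemma 1, $\|\hat\Sigma-\Sigma\|$ is the maximum of $|w^\top Zw|$ over $w_i=\sqrt{a_i}\,u_i$ with $\|u\|=1$. Let $w^j$ and $u^j$ be the restrictions to indices in $[2^j,2^{j+1})$. Then
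$$w^\top Zw=\sum_j(w^j)^\top Z\Big(w^j+2\sum_{j'<j}w^{j'}\Big).$$
The vector in parentheses has norm at most $2\sqrt{a_1}$ and is supported on indices below $2^{j+1}$. On the event of Lemma 1,
$$|w^\top Zw|\le C\sqrt{\frac{a_1}{N}}\sum_j\sqrt{2^ja_{2^j}}\,\|u^j\|\le C\sqrt{\frac{a_1\sum_ia_i}{N}} .$$
The last step uses Cauchy–Schwarz and $\sum_j2^ja_{2^j}\le2\sum_ia_i$. Now (11) and $N\ge n/(8b^2)$ give the claim. The total failure probability is at most $0.07$. ∎

### D.2 Proof of Theorem 6

We may assume $\Sigma_0=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$ and $\lambda_1>0$. Index the rows of $\Theta$ by the odd $i\le d$ and its columns by the even $j\le d$. Take $\sigma=1$, order the coordinates of $\Sigma_\Theta$ accordingly, and set
$$\Sigma=\Sigma_0^{1/2}\Sigma_\Theta\Sigma_0^{1/2}.$$
By (1), $\Sigma$ lies in the required class on $\mathcal B$. Every query to $N(0,\Sigma)$ is also a query to $N(0,\Sigma_\Theta)$.

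We have $\Sigma_{ij}=\sqrt{\lambda_i\lambda_j}\,\Theta_{ij}$. Put $\hat\Theta_{ij}=\hat\Sigma_{ij}/\sqrt{\lambda_i\lambda_j}$, or $0$ if the denominator vanishes. The operator norm dominates every row norm. So for any probability vector $\alpha$ on the odd indices,
$$\|\hat\Sigma-\Sigma\|^2\ge\sum_{i,j}\alpha_i\lambda_i\lambda_j(\hat\Theta-\Theta)_{ij}^2 .$$

Define
$$\pi_{ij}=\frac12\Big(\frac{m^2}{d^2}+\frac1n\sum_t\mathbb E[Q_{t,ii}P_{t,jj}]\Big).$$
Each $\pi_{ij}$ is at most $1$, each row or column sum is at most $m$, and the total is at most $m^2$. Since $n\ge d^3/m^2$, Lemma 3 gives $\mathbb ES_{n,ij}^2\le Cn\pi_{ij}$. By Lemma 4(b),
$$n\delta^2\ge c\sum_{i,j}\frac{\alpha_i\lambda_i\lambda_j}{\pi_{ij}} .$$

Let $t_o=\sum_{i\text{ odd}}\lambda_i$, $t_e=\sum_{j\text{ even}}\lambda_j$ and $h_e=\sum_{j\text{ even}}\sqrt{\lambda_j}$. The constraints on $\pi$ and Cauchy–Schwarz give four lower bounds on the last sum.

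| Choice of $\alpha$ | Constraint used | Lower bound |
|---|---|---|
| $\alpha_1=1$ | entries | $\lambda_1t_e$ |
| $\alpha_1=1$ | row sums | $\lambda_1h_e^2/m$ |
| $\alpha_i=\lambda_i/t_o$ | column sums | $t_ot_e/m$ |
| $\alpha_i=\lambda_i/t_o$ | total | $t_oh_e^2/m^2$ |

Put $\psi=t_e+h_e^2/m$. Averaging the four bounds and using $t_o\ge\operatorname{tr}\Sigma_0/2$ gives
$$n\delta^2\ge c\,(\lambda_1+\operatorname{tr}\Sigma_0/m)\,\psi .$$
Since $\operatorname{tr}\Sigma_0\le\lambda_1+2t_e$ and $\operatorname{tr}\Sigma_0^{1/2}\le\sqrt{\lambda_1}+2h_e$, the second factor of $\Psi_m(\Sigma_0)$ is at most $3\lambda_1+8\psi$. This proves the theorem when $\psi\ge\lambda_1$.

If $\psi<\lambda_1$, then $\Psi_m(\Sigma_0)\le44\lambda_1^2$. Compare $\Sigma_0$ with the matrix obtained by multiplying $\lambda_1$ by $1+1/(2\sqrt n)$. Even with $n$ complete observations, the two laws have Kullback–Leibler divergence at most $1/16$. By Pinsker's inequality, their total variation distance is below $1/3$. The two success events must therefore intersect, which forces $2\delta\ge\lambda_1/(2\sqrt n)$. ∎
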